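# Minimax $D$-Efficiency of Subsampling by Mahalanobis Distances for Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple linear regression with elliptical covariates, the $D$-optimal subsampling design of proportion $\alpha$ keeps the units with the largest Mahalanobis distance. We ask what such distances can achieve when only a finite, nonsingular covariance matrix is assumed. We allow $r$ rounds. Each round reweights the data as a function of the earlier distances and computes new ones, and the final acceptance probability is again a function of the distances. Put $L=\ln(1/\alpha)$, let $\alpha\to0$, and let there be at least $L$ covariates. We show that the best worst-case $D$-efficiency has exact order $(\alpha L^r)^{1/(r+1)}$ whenever $r+1\le L/(8\ln L)$. There is a sharp threshold at $L/\ln L$ rounds: below it the efficiency tends to zero, and above it the efficiency stays bounded away from zero. The matching algorithms work in every dimension and need no prior knowledge of the distribution. For fixed accuracy, they also approximate the John ellipsoid of $n$ points in $\mathbb R^p$ with $O(\ln(n/p)/\ln\ln(n/p))$ leverage computations instead of $O(\ln(n/p))$. This order is optimal among procedures that treat units with equal scores alike.

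## 1. Introduction

When responses are costly, or the data are too large to analyze in full, a regression model has to be fitted on a subsample. Many selection methods reduce each unit to a score. Ma, Mahoney and Yu (2015) sample with probabilities derived from the leverages. Wang, Yang and Stufken (2019) select extreme values of the single covariates. The benchmark for all such methods is the optimal design among the measures bounded by the covariate distribution, see Wynn (1977) and Sahm and Schwabe (2001). Pronzato and Wang (2021) approach this benchmark sequentially, and Yang et al. (2026) compute it on a given data set by an iterative algorithm.

Glemser and Schwabe (2023) show that no iteration is needed for elliptical covariates. The $D$-optimal subsampling design accepts the units with the largest Mahalanobis distance or, equivalently, the largest leverage. They point out that optimality is lost if the distribution is misspecified. This raises two questions. How efficient can a rule based on Mahalanobis distances be without ellipticity? And how often must the distances be recomputed to restore efficiency?

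The closest earlier results concern designs without an upper bound. Each step of the multiplicative algorithm of Silvey, Titterington and Torsney (1978) computes one set of weighted leverages. Cohen, Cousins, Lee and Yang (2019) prove that $O(\epsilon^{-1}\ln(n/p))$ steps give a $(1+\epsilon)$-approximate John ellipsoid of $n$ points in $\mathbb R^p$, see also Zhao (2022). This is the best bound known to us that depends only on $n/p$ and $\epsilon$. Woodruff and Yasuda (2024) lower the cost of the steps, and Li et al. (2026) study high accuracy under a nondegeneracy assumption. Mahpud, Omer and Sheffet (2026) combine multiplicative weights with a Kullback–Leibler projection to obtain privacy.

In this paper, we answer both questions for $d\ge L=\ln(1/\alpha)$ covariates. With one round, the best guaranteed efficiency has order $\sqrt{\alpha\ln(1/\alpha)}$. Any fixed efficiency in $(0,1)$ requires, and is reached by, a number of rounds of order $L/\ln L$. The logarithmic iteration bound of the multiplicative algorithm can therefore be improved, and the gain has exactly the order $\ln L$.

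Our fastest algorithm applies the rule of Glemser and Schwabe repeatedly within a changing pool of candidates. Its reweighting is inspired by Clarkson (1995). The least favorable distributions hide the informative units behind layers of decoys. Related layered constructions occur in Kuhn, Moscibroda and Wattenhofer (2016) and in Balkanski and Singer (2018), where the order $\ln n/\ln\ln n$ appears for submodular maximization.

Section 2 introduces the model, and Section 3 states the minimax results. Section 4 presents the algorithms. Section 5 treats finite data sets and the John ellipsoid. Section 6 discusses the scope of the results. All proofs are given in the Appendix.

## 2. Model Specification

The responses follow the model $Y_i=\mathbf f(\boldsymbol X_i)^\top\boldsymbol\beta+\varepsilon_i$ with $\mathbf f(\boldsymbol x)=(1,\boldsymbol x^\top)^\top$ and $p=d+1$ parameters. The errors are centered, uncorrelated, homoscedastic and independent of the covariates. The covariate distribution $P$ on $\mathbb R^d$ has a finite, nonsingular covariance matrix and is otherwise arbitrary. In particular, it may be the empirical distribution of a data set.

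Fix a proportion $\alpha\in(0,1)$ and write
$$L=\ln(1/\alpha),\qquad \langle\varphi\rangle=\frac1\alpha\int\varphi\,\mathrm dP .$$
A *weight function* is a bounded measurable $z\ge0$ whose information matrix $\mathbf M(z)=\int z\,\mathbf f\mathbf f^\top\mathrm dP$ is positive definite. A *subsampling design* is an acceptance probability $w:\mathbb R^d\to[0,1]$ with $\langle w\rangle=1$. By weak\* compactness, some design $w^*$ maximizes $\det\mathbf M(w)$. The $D$-efficiency of $w$ is
$$\operatorname{eff}(w)=\big(\det\mathbf M(w)/\det\mathbf M(w^*)\big)^{1/p}.$$
The efficiency for the slopes alone equals $\operatorname{eff}(w)^{p/d}$.

## 3. Subsampling Designs Based on Mahalanobis Distances

### 3.1. Rounds and Minimax Efficiency

For a weight function $z$, let $\boldsymbol\mu_z$ and $\boldsymbol\Sigma_z$ be the mean and the covariance matrix of the distribution proportional to $z\,\mathrm dP$. The *score*
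$$s_z(\boldsymbol x)=\frac\alpha p\,\mathbf f(\boldsymbol x)^\top\mathbf M(z)^{-1}\mathbf f(\boldsymbol x)=\frac{1+(\boldsymbol x-\boldsymbol\mu_z)^\top\boldsymbol\Sigma_z^{-1}(\boldsymbol x-\boldsymbol\mu_z)}{p\langle z\rangle}\tag{3.1}$$
is an increasing affine function of the weighted Mahalanobis distance.

An *$r$-round design* is obtained as follows. In round $t=1,\dots,r$, the scores of finitely many weight functions are computed. These weight functions must be measurable functions of the scores from earlier rounds, so they are constant in round one. The final design $w$ is a measurable function of all computed scores. Top-distance selection and leverage sampling use one round, and each step of the multiplicative algorithm uses one round. We define
$$\mathcal E_r(\alpha,d)=\inf_P\ \sup\{\operatorname{eff}(w): w\text{ is an $r$-round design}\}.$$

Upper bounds on $\mathcal E_r$ thus apply even to procedures that are tuned with complete knowledge of $P$. Our lower bounds come from algorithms that compute one score per round and see nothing of $P$ except these scores and their joint distribution. Hence all results remain true when the procedure has to be chosen before $P$.

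**Example 3.1 (largest distances).** Let $d=2$ and $\alpha<1/2$. Spread mass $\alpha$ evenly on $(\pm1,0)$ and mass $1-\alpha$ evenly on $(0,\pm1)$. The Mahalanobis distances are $1/\alpha$ and $1/(1-\alpha)$. The rule that is optimal under ellipticity keeps only the first two points and has efficiency zero.

### 3.2. A Given Number of Rounds

**Theorem 3.1.** *Let $d\ge L\ge1$ and $r\ge1$. Then*
$$\alpha^{1/(r+1)}\le\mathcal E_r(\alpha,d)\le7\,(\alpha L^r)^{1/(r+1)}.$$
*If, in addition, $L\ge e$ and $r+1\le L/(8\ln L)$, then*
$$\mathcal E_r(\alpha,d)\ge\tfrac1{350}\,(\alpha L^r)^{1/(r+1)}.$$
*Both lower bounds hold for every $d\ge1$.*

The upper bound follows from a more explicit one.

**Theorem 3.2.** *Let $b$ be a positive integer and $D=d/b$. If $1\le r<D$ and $\kappa=(\alpha D^r)^{1/(r+1)}\le1/3$, then*
$$\mathcal E_r(\alpha,d)\le(1+\kappa)\big[(D/r)^{rb}\,\kappa^{d-rb}\big]^{1/p}.\tag{3.2}$$
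*This remains true if $P$ is required to have a density with bounded support.*

Taking $b=1$ shows that, for fixed $d$ and any $r<d$, the minimax efficiency tends to zero as $\alpha\to0$.

**Example 3.2.** The largest simulation of Glemser and Schwabe (2023) has $d=50$ and $\alpha=10^{-4}$. For these values, (3.2) with $b=5$ gives $\mathcal E_1<0.062$ and $\mathcal E_2<0.51$. Under ellipticity, one round gives efficiency one.

### 3.3. The Threshold

**Theorem 3.3.** *Let $\alpha\to0$, $d\ge L$ and $r\sim\gamma L/\ln L$ for a fixed $\gamma>0$.*

*(a) If $\gamma\le1$, then $\mathcal E_r(\alpha,d)=L^{1-1/\gamma+o(1)}$.*

*(b) If $\gamma>1$, then $\liminf\mathcal E_r(\alpha,d)\ge(1-1/\gamma)^2$.*

*The lower bounds hold uniformly over all $d\ge1$.*

Since $\mathcal E_r$ is nondecreasing in $r$, the order of the required number of rounds follows at once.

**Corollary 3.4.** *Fix $E\in(0,1)$, and let $r_E$ be the smallest $r$ with $\mathcal E_r(\alpha,d)\ge E$. As $\alpha\to0$ with $d\ge L$,*
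$$(1-o(1))\frac{L}{\ln L}\le r_E\le\frac{1+o(1)}{1-\sqrt E}\,\frac{L}{\ln L}.$$

## 4. Subsampling Algorithms

We begin with the multiplicative algorithm, truncated so that it respects the bound $w\le1$.

> **Algorithm 1 (truncated multiplicative algorithm).** Put $v_1=\alpha$. For $t=1,\dots,r$:
>
> Step 1: Compute $s_t=s_{v_t}$.
>
> Step 2: Put $v_{t+1}=\min\{1,v_ts_t/c_t\}$, where $c_t>0$ is chosen such that $\langle v_{t+1}\rangle=1$.
>
> Return $(v_1+\dots+v_{r+1})/(r+1)$.

**Theorem 4.1.** *For every $P$, Algorithm 1 has efficiency at least $\alpha^{1/(r+1)}$.*

This carries the known rate of the multiplicative algorithm over to bounded designs. For $r=1$, the algorithm is a truncated form of the shrinkage leveraging of Ma, Mahoney and Yu (2015). By Theorem 3.1, it is minimax up to a factor $7\sqrt L$ when $d\ge L\ge1$.

The next algorithm closes the logarithmic gap. If the units with high scores carry little of the total leverage, their weights can be raised by a large extra factor. If they carry much of it, the determinant increases substantially.

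> **Algorithm 2 (extra weight for high scores).** Put $R=r+1$, $\theta=\exp(L/(2R))$ and $v_1=\alpha$. For $t=1,\dots,r$:
>
> Step 1: Put $y_t=(v_1+\dots+v_t)/R$ and $z_t=v_t+y_t$. Compute $h_t=\min\{s_{z_t},1/v_t\}$.
>
> Step 2: Put $\delta_t=\langle v_th_t\mathbb 1_{\{h_t\ge\theta\}}\rangle$ and $\lambda_t=\min\{L,1/\delta_t\}$.
>
> Step 3: Put $v_{t+1}=\min\{1,\tfrac12v_th_t(1+\lambda_t\mathbb 1_{\{h_t\ge\theta\}})\}$.
>
> With $y=(v_1+\dots+v_R)/R$, return $w=y+c(1-y)$, where $c\in[0,1]$ is chosen such that $\langle w\rangle=1$.

**Theorem 4.2.** *Let $L\ge e$ and $2\le r+1\le L/(8\ln L)$. For every $P$, Algorithm 2 has efficiency at least $(\alpha L^r)^{1/(r+1)}/350$.*

The third algorithm keeps a current design $w_t$ and an exploring design $v_t$. It selects the largest distances within a pool up to $B$ times as large as $v_t$.

> **Algorithm 3 (largest distances within a pool).** The input is a design $w_1$ that is bounded away from zero, and parameters $\tau>0$, $B\ge1$, $K>1$. Put $v_1=\alpha$. For $t=1,\dots,q$:
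>
> Step 1: Put $z_t=w_t+\tau v_t$ and compute $s_t=s_{z_t}$.
>
> Step 2: Put $u_t=\min\{1,Bv_t\}$ on $\{s_t>c_t\}$ and $u_t=0$ on $\{s_t<c_t\}$. On $\{s_t=c_t\}$, take a constant fraction of $\min\{1,Bv_t\}$. Choose $c_t\ge0$ and the fraction such that $\langle u_t\rangle=1$.
>
> Step 3: Put $v_{t+1}=(v_t+u_t)/2$.
>
> Step 4: If $\langle u_ts_t\rangle>K$, put $w_{t+1}=(Bw_t+\tau u_t)/(B+\tau)$. Otherwise put $w_{t+1}=w_t$.
>
> Return $\bar w=(z_1+\dots+z_q)/((1+\tau)q)$.

**Theorem 4.3.** *Let $\operatorname{eff}(w_1)\ge e^{-G_0}$, and suppose that*
$$N=\frac{G_0B}{\tau(K-1)}+\frac{L+q\ln2}{\ln(1+B)}<q .$$
*Then $\operatorname{eff}(\bar w)\ge(1-N/q)^2/((1+\tau)K)$.*

## 5. Finite Data Sets and the John Ellipsoid

Let $P$ be the empirical distribution of $n$ units and $\alpha=k/n$. One round then costs $O(nd^2)$ operations, apart from sorting the scores. Every subset of size $k$ defines a subsampling design, so the guarantees of Section 4 also hold relative to the best subset. The output consists of inclusion probabilities. For their rounding to a subset of size exactly $k$, see Singh and Xie (2020).

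The method also applies to designs without an upper bound. Let $\mathbf f_1,\dots,\mathbf f_n$ be nonzero vectors spanning $\mathbb R^p$. Probability weights $\omega_i$ define a *$(1+\epsilon)$-approximate John ellipsoid* if
$$\max_i\ \mathbf f_i^\top\Big(\sum_j\omega_j\mathbf f_j\mathbf f_j^\top\Big)^{-1}\mathbf f_i\le(1+\epsilon)p .\tag{5.1}$$
Equivalently, they have $G$-efficiency at least $1/(1+\epsilon)$.

**Theorem 5.1.** *Fix $\epsilon>0$ and write $L_0=\ln(n/p)$.*

*(a) If $n/p$ exceeds a constant depending only on $\epsilon$, then weights satisfying (5.1) can be found with at most $(2+1/\epsilon)L_0/\ln L_0$ exact computations of weighted leverages.*

*(b) For every $r\ge1$, there is a data set with $p=2r+1$ on which no weights that are a function of the scores from $r$ rounds satisfy (5.1). For these data sets, $r\sim L_0/\ln L_0$ as $r\to\infty$.*

## 6. Discussion

Under ellipticity, one round of Mahalanobis distances yields the optimal subsampling design. We have shown that, for arbitrary distributions with $d\ge L$, any fixed efficiency costs order $L/\ln L$ rounds. Knowledge of the distribution does not remove this cost, and neither does the computation of many distances in parallel.

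The impossibility results concern the procedures of Section 3.1. They do not cover methods that inspect single coordinates, update a matrix after every unit, or treat units with identical scores differently. The logarithmic gains of Algorithms 2 and 3 are asymptotic. For example, Theorem 4.2 requires $L>67$, and we claim no advantage over Algorithm 1 at practical sizes. Theorems 3.2 and 4.1 do apply at such sizes.

Two questions remain open. One is the limit of $\mathcal E_r$ for $\gamma>1$, and with it the best dependence on $\epsilon$ in Theorem 5.1. The other is the exact order of $\mathcal E_r$ when $d$ is much smaller than $L$.

## Appendix A. Technical Details

Write $F(z)=p^{-1}\ln\det\mathbf M(z)$ and $g(z)=F(w^*)-F(z)$, so that $\operatorname{eff}(w)=e^{-g(w)}$. The function $F$ is increasing and concave, and $F(cz)=F(z)+\ln c$ for constants $c>0$.

**Lemma A.1.** *Let $y,z$ be weight functions and let $u\ge0$ be bounded.*

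*(a) We have $\langle zs_z\rangle=1$. For each $\boldsymbol x$, the map $z\mapsto1/s_z(\boldsymbol x)$ is increasing, positively homogeneous and superadditive.*

*(b) The increment $F(z+u)-F(z)$ is decreasing in $z$ and is at least $\langle us_{z+u}\rangle$.*

*(c) If $h$ is bounded away from $0$ and $\infty$, then*
$$F(y)-F(z)\le\langle ys_y\ln h\rangle+\ln\langle ys_z/h\rangle.\tag{A.1}$$

*Proof.* Part (a) follows by taking a trace and from $1/(\mathbf f^\top\mathbf M^{-1}\mathbf f)=\min\{\mathbf a^\top\mathbf M\mathbf a:\mathbf a^\top\mathbf f=1\}$. Part (b) follows from (a), because the increment equals $\int_0^1\langle us_{z+tu}\rangle\,\mathrm dt$.

For (c), put $\mathbf e=\mathbf M(y)^{-1/2}\mathbf f$ and $\mathbf N=\mathbf M(y)^{1/2}\mathbf M(z)^{-1}\mathbf M(y)^{1/2}$. Concavity of the logarithm, applied in an eigenbasis of $\mathbf N$, gives
$$\ln\frac{s_z}{s_y}=\ln\frac{\mathbf e^\top\mathbf N\mathbf e}{\|\mathbf e\|^2}\ge\frac{\mathbf e^\top(\ln\mathbf N)\mathbf e}{\|\mathbf e\|^2}.$$
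Since $\int y\,\mathbf e\mathbf e^\top\mathrm dP$ is the identity matrix,
$$\langle ys_y\ln(s_z/s_y)\rangle\ge p^{-1}\operatorname{tr}\ln\mathbf N=F(y)-F(z).$$
By Jensen's inequality, $\langle ys_y\ln(s_z/(s_yh))\rangle\le\ln\langle ys_z/h\rangle$. Together these prove (A.1). ∎

Let $\nu$ be the probability measure $\alpha^{-1}w^*s_{w^*}\mathrm dP$. We record three special cases of (A.1), for $v\le z$ bounded away from zero:
$$g(z)\le\ln\langle w^*s_z\rangle,\tag{A.2}$$
$$F(z+u)-F(z)\ge\langle zs_z\ln(1+u/z)\rangle,\tag{A.3}$$
$$g(z)\le\ln2+\int\ln\min\{s_z,1/v\}\,\mathrm d\nu.\tag{A.4}$$
For (A.2), take $y=w^*$ and $h=1$. For (A.3), apply (A.1) to the pair $(z,z+u)$ with $h=z/(z+u)$. This case is the Ball–Barthe inequality, see Barthe (1998). For (A.4), take $y=w^*$ and $h=\min\{s_z,1/v\}$, and note that $\langle w^*\max\{1,vs_z\}\rangle\le\langle w^*\rangle+\langle zs_z\rangle=2$.

By (3.1), every score is bounded away from zero. By induction, so are all functions $v_t$ in the algorithms. Hence the logarithms integrated below are bounded.

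**Proof of Theorem 4.1.** The constant $c_t$ exists because $\langle\min\{1,v_ts_t/c\}\rangle$ decreases continuously from $1/\alpha$ to $0$ as $c$ grows. For the analysis, define $v_{r+2}$ by one more step.

Apply (A.1) with $y=w^*$, $z=v_t$ and $h=v_{t+1}/v_t$. Then $s_t/h=c_t+(v_ts_t-c_t)_+$. The condition $\langle v_{t+1}\rangle=1$ says that $c_t=\langle\min\{c_t,v_ts_t\}\rangle$. Since $w^*\le1$,
$$\langle w^*s_t/h\rangle\le c_t+\langle(v_ts_t-c_t)_+\rangle=\langle v_ts_t\rangle=1.$$
Thus $g(v_t)\le\int\ln(v_{t+1}/v_t)\,\mathrm d\nu$. The sum over $t=1,\dots,r+1$ telescopes and is at most $L$. Convexity of $g$ completes the proof. ∎

**Proof of Theorem 4.2.** Put $\Lambda=L/R$. The assumptions give $\ln L\le\Lambda/8$ and $R\le L/8$. Since $\langle v_th_t\rangle\le\langle z_ts_{z_t}\rangle=1$, we have $1\le\lambda_t\le L$ and $\langle v_{t+1}\rangle\le1$. So the output is a design that dominates $y$, and it suffices to bound $g(y)$.

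For the analysis, define $y_R=y$, $z_R$ and $h_R$ as in Step 1 of the algorithm, and put
$$A=\{h_t\ge\theta\text{ for all }t\le R\},\qquad\ell=\frac1R\sum_{t=1}^r\ln\lambda_t\le\frac\Lambda8,\qquad G=\frac\Lambda{4R}\sum_{j=1}^rj\delta_j .$$

*Growth of the weights.* Because $v_th_t\le1$, we always have $v_{t+1}\ge v_th_t/2$. On $A$ we have $v_{t+1}\le1/h_{t+1}<1$. The truncation is then inactive, and $v_{t+1}\ge\lambda_tv_th_t/2$. Multiplying these inequalities and using $v_1=\alpha$ and $v_Rh_R\le1$, we obtain
$$\frac1R\sum_{t=1}^R\ln h_t\le\Lambda+\ln2-\ell\,\mathbb 1_A.\tag{A.5}$$

*First bound.* For $t\le j\le r$, we have $v_t+y_j\le2Rz_j$. We apply Lemma A.1(b), then (A.3), and then the fact that $z\ln(1+a/z)$ increases in $z$:
$$\begin{aligned}F(v_t+y_{j+1})-F(v_t+y_j)&\ge F\Big(z_j+\frac{v_{j+1}}{2R^2}\Big)-F(z_j)\\&\ge\Big\langle v_js_{z_j}\ln\Big(1+\frac{v_{j+1}}{2R^2v_j}\Big)\Big\rangle\ \ge\ \delta_j\ln\frac\theta{4R^2}\ \ge\ \frac{\Lambda\delta_j}4 .\end{aligned}$$
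The last step uses $\theta=e^{\Lambda/2}$ and $4R^2\le L^2\le e^{\Lambda/4}$.

Sum over $j=t,\dots,r$ and average over $t=1,\dots,R$. The average of the functions $v_t+y$ is $2y$, so concavity gives $F(2y)\ge R^{-1}\sum_tF(z_t)+G$. Now (A.4) with $z=z_t$ and $v=v_t$, together with (A.5), yields
$$g(y)\le3\ln2+\Lambda-\ell+\ell\,\nu(A^c)-G.\tag{A.6}$$

*Second bound.* Let $h=\min\{s_y,1/y\}$. Since $R^{-1}\sum_tz_t\le2y$, Lemma A.1(a) gives
$$\frac1h\ge\frac12\Big(\frac1{s_y}+y\Big)\ge\frac1{4R}\sum_{t=1}^R\Big(\frac1{s_{z_t}}+v_t\Big)\ge\frac1{4R}\sum_{t=1}^R\frac1{h_t}.$$
On $A$, the inequality between the arithmetic and geometric means and (A.5) give $\ln h\le3\ln2+\Lambda-\ell$. Outside $A$, some $h_t$ is below $\theta$, so that $\ln h\le\ln(4R\theta)\le5\Lambda/8\le\Lambda-2\ell$. By (A.4) with $v=z=y$,
$$g(y)\le4\ln2+\Lambda-\ell-\ell\,\nu(A^c).\tag{A.7}$$

*Conclusion.* The average of (A.6) and (A.7) gives $g(y)\le4\ln2+\Lambda-\ell-G/2$. For $0<a\le1$ and $x\ge0$, we have $ax-\ln\max\{1,x\}\ge\ln a$. Together with $R!\ge(R/e)^R$, this shows
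$$\ell+\frac G2=\frac1R\sum_{j=1}^r\Big(\ln L-\ln\max\{1,L\delta_j\}+\frac j{8R}L\delta_j\Big)\ge\frac rR\ln L-\ln8-1 .$$
Therefore $g(y)\le(L-r\ln L)/R+\ln(128e)$, and $128e<350$. ∎

**Proof of Theorem 4.3.** By induction, $v_t$, $u_t$ and $w_t$ are designs. Step 2 is possible because $\min\{1,Bv_t\}\ge v_t$. Hence $\bar w$ is a design.

*Few rounds change $w_t$.* Put $\eta=\tau/B$. Then $w_t+\eta u_t\le z_t$. If $\langle u_ts_t\rangle>K$, Lemma A.1 gives
$$F(w_{t+1})-F(w_t)\ge\eta\langle u_ts_t\rangle-\ln(1+\eta)\ge\eta(K-1).$$
This happens in at most $G_0B/(\tau(K-1))$ rounds. Let $\mathcal S$ be the set of the other rounds.

*Each point is missed in few rounds.* Call $\boldsymbol x$ *missed* in round $t$ if $s_t(\boldsymbol x)>c_t$ and $Bv_t(\boldsymbol x)<1$. In such a round, $v_t(\boldsymbol x)$ is multiplied by $(1+B)/2$. In any other round, it is multiplied by at least $1/2$. Since $v_1=\alpha$ and $v_{q+1}\le1$, each point is missed at most $(L+q\ln2)/\ln(1+B)$ times. Thus the set $\mathcal S_{\boldsymbol x}$ of rounds in $\mathcal S$ that do not miss $\boldsymbol x$ has at least $q-N$ elements.

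*Averaging.* Put $a_t=c_t+u_t(s_t-c_t)_+\ge0$. If $\boldsymbol x$ is not missed, then $s_t(\boldsymbol x)\le c_t$ or $u_t(\boldsymbol x)=1$. In both cases, $s_t(\boldsymbol x)\le a_t(\boldsymbol x)$. For $t\in\mathcal S$,
$$\langle w^*a_t\rangle\le c_t+\langle u_t(s_t-c_t)\rangle=\langle u_ts_t\rangle\le K.$$
Lemma A.1(a) and the Cauchy–Schwarz inequality give
$$s_{\bar w}(\boldsymbol x)\le\frac{(1+\tau)q}{\sum_{t\in\mathcal S_{\boldsymbol x}}1/s_t(\boldsymbol x)}\le\frac{(1+\tau)q}{(q-N)^2}\sum_{t\in\mathcal S}a_t(\boldsymbol x).\tag{A.8}$$
Hence $\langle w^*s_{\bar w}\rangle\le(1+\tau)K(1-N/q)^{-2}$, and (A.2) completes the proof. ∎

**Proof of Theorem 3.2.** *The distribution.* Put $\rho=(\alpha/D)^{1/(r+1)}$, so that $\kappa=D\rho$ and $\rho\le1/3$. Split the coordinates into blocks $I_1,\dots,I_r$ of size $b$ and a block $I_{r+1}$ of size $d-rb$. For types $t=0,\dots,r+1$ and blocks $j=1,\dots,r+1$, define
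$$m_t(j)=\begin{cases}\rho^t&\text{for }j=t,\\ \rho^{t+1}-\rho^{t+2}&\text{for }j\ge t+2,\\0&\text{otherwise.}\end{cases}$$
These numbers telescope:
$$\sum_{t'\ge t}m_{t'}(j)=\rho^{t+1}\qquad\text{for all }j>t.\tag{A.9}$$

Put $\pi_t=b^{-1}\sum_j|I_j|\,m_t(j)$ for $t\ge1$, and $\pi_0=1-\sum_{t\ge1}\pi_t=1-\rho-(D-1)\rho^2$. Then
$$\pi_0\ge\frac{1-\rho}{1+\kappa},\qquad\rho^t\le\pi_t\le(1+\kappa)\rho^t\quad(1\le t\le r),\qquad\pi_{r+1}=\frac{(D-r)\alpha}D.\tag{A.10}$$
The first inequality follows from $(D-1)\rho^2\le\kappa\rho$ and $(1+\kappa)\rho\le1-\rho$. Write $a_t(j)=m_t(j)/\pi_t$.

Let $T$ take the value $t$ with probability $\pi_t$. Let $\zeta_1,\dots,\zeta_d$ be uniform on $[0,1]$, and let $\eta_1,\dots,\eta_d$ be uniform signs. All these variables are independent. For $\sigma\ge0$, let $P$ be the distribution of the vector $\boldsymbol X$ with coordinates
$$X_i=\eta_i\sqrt{a_T(j)+\sigma\zeta_i},\qquad i\in I_j .$$
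It has bounded support, and it has a density if $\sigma>0$. Type $r+1$ is informative on the last block, and types $1,\dots,r$ serve as decoys.

*Each round exposes only one type.* Put $J_t=I_t\cup\dots\cup I_{r+1}$. Let $\mathcal G_0$ be the trivial $\sigma$-field. For $1\le t\le r$, let $\mathcal G_t$ be generated by
$$\min\{T,t\},\qquad(\zeta_i)_{i\notin J_t},\qquad\sum_{i\in J_t}\zeta_i .$$
These $\sigma$-fields increase with $t$. For $1\le t\le r$, they have two properties.

(i) The variables $X_i^2$ for $i\notin J_t$, and the sum $\sum_{i\in J_t}X_i^2$, are $\mathcal G_t$-measurable. Indeed, on $\{T<t\}$ the type is known. On $\{T\ge t\}$, we have $a_T(j)=0$ for $j<t$ and $\sum_{j\ge t}|I_j|\,a_T(j)=b$.

(ii) The conditional mean $\operatorname E[X_i^2\mid\mathcal G_{t-1}]$ is the same for all $i\in J_t$. For the term $\sigma\zeta_i$, this holds by exchangeability. For the term $a_T(j)$, it holds on $\{T\le t-2\}$ by the definition of $m_T$, and on $\{T\ge t-1\}$ by (A.9).

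Suppose that $z(\boldsymbol X)$ is $\mathcal G_{t-1}$-measurable. The signs make $\mathbf M(z)$ diagonal, and by (ii) its diagonal is constant on $J_t$. By (i), the score $s_z(\boldsymbol X)$ is then $\mathcal G_t$-measurable. By induction, $w(\boldsymbol X)$ is $\mathcal G_r$-measurable for every $r$-round design $w$.

*Information of an $r$-round design.* By (A.9) and (A.10),
$$\operatorname E[a_T(r+1)\mid\mathcal G_r]\le(1+\kappa)\rho,\qquad\sum_{j\le r}a_T(j)\le1 .$$
For $T=0$, the second bound uses $r(1+\kappa)\rho\le\kappa(1+\kappa)<1$. The matrix $\mathbf M(w)$ is diagonal with first entry $\alpha$. Bounding the geometric mean of its next $rb$ entries by their arithmetic mean gives
$$\det\mathbf M(w)\le\alpha^p\,(1/r+\sigma)^{rb}\,\big((1+\kappa)\rho+\sigma\big)^{d-rb}.\tag{A.11}$$
This step uses $w\ge0$ and $\langle w\rangle=1$, but not $w\le1$.

*A better design.* Accept type $r+1$ always, type $t\in\{1,\dots,r\}$ with probability $\alpha/(D\pi_t)\le1$, and type $0$ never. The total mass is $\alpha$. Taking the conditional expectation given $\boldsymbol X$ turns this rule into a design with the same information matrix.

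That matrix is diagonal. By (A.10), its entries are at least $\alpha/(D(1+\kappa))$ on $I_1,\dots,I_r$ and at least $\alpha/D$ on $I_{r+1}$. Hence
$$\det\mathbf M(w^*)\ge\alpha^pD^{-d}(1+\kappa)^{-rb}.\tag{A.12}$$
Dividing (A.11) by (A.12) and letting $\sigma\downarrow0$ proves (3.2). ∎

**Proof of Theorem 3.1.** The lower bounds are Theorems 4.1 and 4.2. For the upper bound, put $Q=(\alpha L^r)^{1/(r+1)}$ and $b=\lfloor d/L\rfloor$. Then $x=D/L\in[1,2]$ and $\kappa\le xQ$.

If $r\ge D$, then $Q\ge1/e$. If $\kappa>1/3$, then $Q>1/6$. In both cases $7Q>1$, and there is nothing to prove.

Otherwise (3.2) applies. We have $(D/r)^{rb/p}\le(D/r)^{r/D}\le e^{1/e}$. Since $\kappa^{r+1}\ge\alpha$, also
$$\kappa^{(d-rb)/p}\le\kappa^{1-(r+1)/D}\le\kappa\,\alpha^{-1/D}\le xe^{1/x}Q\le2\sqrt e\,Q .$$
The claim follows from $\frac43e^{1/e}\cdot2\sqrt e<7$. ∎

**Proof of Theorem 3.3.** The upper bound in (a) follows from Theorem 3.1, because $(\alpha L^r)^{1/(r+1)}=L^{1-1/\gamma+o(1)}$.

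For the lower bounds, run Algorithm 1 for $r_0=\lfloor L/(\ln L)^2\rfloor$ rounds. By Theorem 4.1, its output $w_1$ satisfies $g(w_1)\le G_0=(\ln L)^2$. Then run Algorithm 3 for $q=r-r_0\sim\gamma L/\ln L$ rounds with
$$\tau=1/\ln L,\qquad K=1+B(\ln L)^5/L .$$
The first term of $N$ equals $L/(\ln L)^2=o(q)$.

If $\gamma>1$, take $B=L/(\ln L)^6$. Then $K\to1$ and $N/q\to1/\gamma$, so Theorem 4.3 gives (b).

If $\gamma\le1$, take $B=L^a$ with a fixed $a>1/\gamma$. Then $N/q\to1/(a\gamma)<1$, and the efficiency is at least $L^{1-a-o(1)}$. Letting $a\downarrow1/\gamma$ proves (a). ∎

**Proof of Theorem 5.1.** (a) Let $P$ be uniform on the $n$ vectors. The proofs of Lemma A.1 and of Theorems 4.1 and 4.3 use the intercept only to bound the scores away from zero. For finitely many nonzero vectors, this holds automatically.

Choose $\alpha=p/(nL_0)$, so that $L\sim L_0$. Use the procedure from the proof of Theorem 3.3(b) with $\gamma=2+1/\epsilon$ and $r=\lfloor\gamma L_0/\ln L_0\rfloor$.

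Leverages are at most one, so $z_ts_t\le\alpha n/p=1/L_0$ at every point. Where $Bv_t\ge1$, this gives $s_t\le B/(\tau L_0)\le1$ for large $L_0$. For $t\in\mathcal S$, we also have $c_t\le\langle u_ts_t\rangle\le K$. Thus $s_t(\boldsymbol x)\le K$ for all $t\in\mathcal S_{\boldsymbol x}$. The first inequality in (A.8) yields
$$\max s_{\bar w}\le\frac{(1+\tau)K}{1-N/q}\longrightarrow\frac\gamma{\gamma-1}<1+\epsilon .$$
This is (5.1) for the weights $\omega_i=\bar w_i/(\alpha n)$.

(b) Use the construction of Theorem 3.2 with $d=D=2r$, $b=1$, $\sigma=0$, $\rho=1/(CD)$ and $\alpha=D\rho^{r+1}$. Here $C\ge3$ is an integer, so that $\kappa=1/C$.

That proof needs only that the signs are centered, pairwise uncorrelated and independent of the other variables. We may therefore take a random row of $d$ nonconstant columns of a Sylvester–Hadamard matrix of order $H$, where $d<H\le2d$. All $\pi_t$ are integer multiples of $\rho^{r+1}$. Hence $P$ is the empirical distribution of $n=H(2Cr)^{r+1}$ units.

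Suppose that the weights $\omega$ are a function of the scores from $r$ rounds, and put $w=\alpha n\omega$. By (A.11) and (A.12),
$$e^{-g(w)}\le\tfrac43(2/C)^{r/(2r+1)}\le\tfrac43(2/C)^{1/3}.$$
On the other hand, (5.1) and (A.2) would imply $e^{-g(w)}\ge1/(1+\epsilon)$. This is impossible once $C$ is large enough, depending only on $\epsilon$. Finally, $L_0\sim r\ln r$, and hence $r\sim L_0/\ln L_0$. ∎
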